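\documentclass{amsart}
\usepackage{amsmath, amsthm, amsfonts}
\usepackage{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\let\eps=\varepsilon
\DeclareMathOperator{\Per}{Per}
\DeclareMathOperator{\Div}{Div}
\DeclareMathOperator{\dv}{div}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathcal{E}}
\renewcommand{\d}{\,\mathrm{d}}
\newcommand{\dx}{\d x}

\title[The singular limit of the accelerated Allen-Cahn equation]{A short proof of the singular limit of the accelerated Allen-Cahn equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Minimizing the Ginzburg-Landau functional with momentum leads to a damped semi-linear wave equation. Akande, Dondl, Gupta, Onwunta and Wojtowytsch found by formal expansion that its interfaces obey the law $\partial_tv=(1-v^2)(h-\alpha v)$ and carry a velocity-adjusted area. We prove both statements, with rates, for well-prepared data and for as long as the limiting motion is smooth. The proof consists of one pointwise identity and Gr\"onwall's inequality. It needs no corrector, no spectral estimate and no change of coordinates. We also give the corrector of the formal expansion in closed form, which replaces its variational construction by a few lines.
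\end{abstract}

\maketitle

\section{Introduction}

Phase field models trade a sharp boundary between two regions for a smooth transition of width $\eps$. The first question about such a model is which geometric motion remains when $\eps\to0$. For the gradient flow of the Ginzburg-Landau functional, the answer is mean curvature flow, and a particularly short proof is due to Fischer, Laux and Simon \cite{FLS20}. A small amount of inertia does not change the answer; see e.g.\ \cite{FLM20} for the radial case.

The picture is different if inertia and friction are of the same order. Motivated by momentum methods in optimization, Akande, Dondl, Gupta, Onwunta and Wojtowytsch \cite{ADGOW} study the `accelerated Allen-Cahn equation'
\begin{equation}\label{eq pde}
u_{tt}+\alpha\,u_t=\Delta u-\frac{W'(u)}{\eps^2}.
\end{equation}
Their main analytic result \cite[Section 3.2]{ADGOW} is its singular limit: for well-prepared data, the normal velocity $v$ and the mean curvature $h$ of the limiting interface are related by
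\begin{equation}\label{eq law}
\partial_tv=(1-v^2)(h-\alpha v),
\end{equation}
and the Ginzburg-Landau energy per unit area is that of a resting interface multiplied by $\frac12(\omega+\omega^{-1})$, where $\omega=(1-v^2)^{-1/2}$. The derivation is formal. Its rigorous ingredient is the existence of a corrector to the optimal profile \cite[Lemma A.2]{ADGOW}, which is obtained from a coercivity estimate and the direct method. This note concerns the singular limit and the corrector. The results of \cite{ADGOW} for fixed $\eps$ and for time-stepping schemes already have short proofs, and we do not revisit them.

Formal derivations of laws like \eqref{eq law} go back at least to \cite{Neu90, RN00}. For $\alpha=0$, the law describes timelike minimal surfaces in Minkowski space. In this case, a conditional convergence result is given in \cite{BNO10}, and the limit was proved by Jerrard \cite{Jer11} through weighted energy estimates in coordinates adapted to the surface. See \cite{GJ15, EJ18} for extensions and \cite{dPJM20} for a construction of solutions with much finer asymptotics. We are not aware of an earlier proof for $\alpha>0$.

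This note makes three contributions.
\begin{enumerate}
\item We prove the law \eqref{eq law} and the formula for the area density in every dimension, for constant or time-dependent friction.
\item We reduce the analysis to a single identity, which holds on the whole domain in the original coordinates. This also shortens the known argument for $\alpha=0$.
\item We show that the corrector of \cite{ADGOW} is $(x^2/2+a)\,\phi'$, where $\phi$ is the optimal profile and $a$ is a constant.
\end{enumerate}

In short, a perfect layer $u=\phi(r/\eps)$ solves the first order system $\eps Du=\sqrt{2W(u)}\,Dr$ in space-time, and we perform the usual energy estimate for the wave equation on the defect in this system instead of on $Du$.

Several ideas are borrowed. Measuring such a defect is the device of Bogomolny \cite{Bog76} and Modica-Mortola \cite{MM77}, and its normal component appears in the hyperbolic setting in \cite{GJ15}. From \cite{Jer11} we take the Minkowski distance, the principle of measuring energy in a frame which moves with the interface, and the observation that the law of motion is needed only to make one coefficient vanish on the interface. From \cite{FLS20} we take the relative energy strategy, including a normal field whose length decays quadratically and a distance-weighted bulk error. What we add is the identity of Lemma \ref{lemma identity}, together with a choice of fields for which it applies.

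Section \ref{section background} fixes the setting. Section \ref{section limit} contains the theorem, its proof and a comparison with earlier arguments, and Section \ref{section conclusion} describes the scope of the result. The corrector is treated in Appendix \ref{appendix corrector}.

\section{Background Material}\label{section background}

Throughout, $\Omega$ is a flat torus or a bounded $C^1$-domain in $\R^d$, and $\eps\in(0,1]$. The constants $c,C>0$ may change from line to line, but never depend on $\eps$, on $t\in[0,T]$ or on the solution $u$.

\subsection{The double-well potential and the optimal profile}

Let $W\in C^2(\R)$ be non-negative and vanish exactly at $\pm1$. We assume that $W''(\pm1)>0$ and that $uW'(u)\geq cu^2$ for large $|u|$. This covers the quartic potential as well as the potentials $W_R$ of \cite{ADGOW}. Wells at $0$ and $1$ are reduced to this case by an affine change of $u$. Set
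\[
\sigma=\sqrt{2W},\qquad \Phi(u)=\int_{-1}^u\sigma(z)\d z,\qquad c_0=\Phi(1).
\]
The assumptions give $\sigma(u)\geq c\,\big||u|-1\big|$. Hence $\sigma'=W'/\sigma$ stays bounded near the wells and $\sigma$ is locally Lipschitz. With the convention $\sigma'(\pm1)=0$, we have $\sigma\sigma'=W'$ everywhere. Furthermore,
\begin{equation}\label{eq Phi}
c\,|u\mp1|^2\leq|\Phi(u)-\Phi(\pm1)|\leq C\big(1+W(u)\big)\qquad\forall\ u\in\R.
\end{equation}
For the lower bound, note that at least half of any interval of length $\ell$ has distance $\geq\ell/8$ from both wells. For the upper bound, use that $|\Phi(u)|\leq C+|u|\,\sigma(u)$, since $W$ is monotone near $\pm\infty$, and that $u^2\leq C(1+W(u))$.

The optimal profile $\phi:\R\to(-1,1)$ is the solution of $\phi'=\sigma(\phi)$ with $\phi(0)=0$. It satisfies $\phi''=W'(\phi)$. Since $\phi'\geq c\,(1-|\phi|)$, we have
\begin{equation}\label{eq decay}
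(1-|\phi(x)|)+|\phi'(x)|+|\phi''(x)|\leq Ce^{-c|x|}.
\end{equation}

\subsection{The accelerated Allen-Cahn equation}

Let $\alpha:[0,T]\to[0,\infty)$ be continuous; for $\alpha=3/t$, see Remark \ref{remark nesterov}. As in \cite{ADGOW}, we work with classical solutions. A \emph{solution} is a function $u\in C^2([0,T]\times\overline\Omega)$ which satisfies \eqref{eq pde} in $\Omega$ and $u_t\,\partial_\nu u=0$ on $\partial\Omega$. This includes periodic, homogeneous Neumann and time-independent Dirichlet conditions. The Ginzburg-Landau energy and the total energy are
\[
\Per_\eps(u)=\int_\Omega\frac\eps2\,|\nabla u|^2+\frac{W(u)}\eps\dx,\qquad H_\eps(t)=\Per_\eps(u(t))+\frac\eps2\,\|u_t(t)\|_{L^2(\Omega)}^2.
\]

We write $D=(\partial_t,\nabla)=(\partial_0,\dots,\partial_d)$ and $\Div$ for the gradient and the divergence in space-time. For $p=(p_0,p')$ and $q=(q_0,q')$ in $\R^{1+d}$, the symbols $p\cdot q$ and $|p|$ are Euclidean, while
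\[
p^\sharp=(-p_0,p'),\qquad\langle p,q\rangle=p^\sharp\cdot q.
\]
A space-time vector field $X$ acts on functions by $Xf=X\cdot Df$.

\subsection{Moving interfaces}

Let $E(t)\subset\Omega$ be open sets whose boundaries $\Gamma(t)$ relative to $\Omega$ are compact smooth hypersurfaces, depending smoothly on $t\in[0,T]$. Let $\chi=1$ in $E(t)$ and $\chi=-1$ elsewhere. We denote the signed distance from $\Gamma(t)$, positive in $E(t)$, by $s(t,\cdot)$ and write $\Gamma=\{s=0\}$. For small $s_0>0$, the function $s$ is smooth on the tube $N=\{|s|\leq s_0\}$, which stays away from $\partial\Omega$. In $N$, we define
\[
v=s_t,\qquad h=\Delta s,\qquad\omega=(1-v^2)^{-1/2},
\]
always assuming that $|v|<1$. On $\Gamma$, the functions $v$ and $h$ are the normal velocity and the mean curvature, with the sign conventions of \cite{ADGOW}.

Differentiating $|\nabla s|^2=1$ in time gives $\nabla v\cdot\nabla s=0$. Thus $v$ and $\omega$ are constant along normal segments, and $v_t$ is the derivative of $v$ along the normal trajectories of the interface. We call $E(t)$ a \emph{smooth solution} of \eqref{eq law} if this equation holds on $\Gamma$.

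\section{The Singular Limit}\label{section limit}

\subsection{Main result}

Fix a smooth field $n:[0,T]\times\overline\Omega\to\R^{1+d}$ such that $n=\omega\,(v,\nabla s)$ on $\Gamma$. We define the \emph{relative energy}
\[
\E_\eps(t)=\int_\Omega\frac{|\eps Du-\sigma(u)\,n|^2+s^2\,W(u)}\eps+|s|\,\big|\Phi(u)-\Phi(\chi)\big|\dx.
\]
The first term measures whether $u$ is an optimal profile which moves with velocity $v$ and is compressed by the factor $\omega$. The other two measure whether the transition is in the right place. Two choices of $n$ differ by $O(|s|)$, so the corresponding relative energies are bounded by constant multiples of each other. We may therefore choose $n$ as we like in every proof.

\begin{theorem}[Singular limit]\label{theorem main}
Let $E(t)$ be a smooth solution of \eqref{eq law} on $[0,T]$, and let $u$ be a solution of \eqref{eq pde} with $H_\eps(0)+\E_\eps(0)\leq M$. Set $\eta=\eps+\sqrt{\E_\eps(0)}$. Then the following hold for all $t\in[0,T]$, with a constant $C$ which depends only on $\Omega,W,\alpha,E,n$ and $M$.
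\begin{enumerate}
\item $\E_\eps(t)\leq C\,\E_\eps(0)$.
\item $\|u(t)-\chi(t)\|_{L^2(\Omega)}^2+\|\Phi(u(t))-\Phi(\chi(t))\|_{L^1(\Omega)}\leq C\eta$.
\item For every $g\in C^1(\overline\Omega)$,
\[
\left|\int_\Omega g\left(\frac\eps2\,|\nabla u|^2+\frac{W(u)}\eps\right)\dx-\frac{c_0}2\int_{\Gamma(t)}g\,\big(\omega+\omega^{-1}\big)\d A\right|\leq C\eta\,\|g\|_{C^1}.
\]
\end{enumerate}
\end{theorem}

We call a family of initial data \emph{well-prepared} if $H_\eps(0)$ is bounded and $\E_\eps(0)\to0$. For such data, $\eta\to0$, so the phase fields converge uniformly in time to the motion \eqref{eq law}, and their diffuse area measures converge to the velocity-adjusted area. Lemma \ref{lemma data} shows that the usual notions of well-prepared data are covered, and that $\eta=O(\eps)$ for optimal profiles.

\subsection{A Lorentz-contracted distance function}

The geometry enters through the function
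\[
\rho=\omega s+\beta s^2,\qquad\beta=\tfrac12\,\omega^2v\,\omega_t,
\]
which is an explicit substitute for the Minkowski distance from $\Gamma$.

\begin{lemma}\label{lemma rho}
We have $|\nabla\rho|^2-\rho_t^2=1+O(s^2)$ in $N$ and
\[
\rho_{tt}+\alpha\rho_t-\Delta\rho=\omega^3\big(v_t-(1-v^2)(h-\alpha v)\big)\qquad\text{on }\Gamma.
\]
\end{lemma}

\begin{proof}
Up to $O(s^2)$, we have $\nabla\rho=(\omega+2\beta s)\nabla s+s\nabla\omega$ and $\rho_t=(\omega+2\beta s)v+s\,\omega_t$. Since $\nabla\omega\cdot\nabla s=0$,
\[
|\nabla\rho|^2-\rho_t^2=1+\Big(\frac{4\beta}\omega-2\omega v\,\omega_t\Big)s+O(s^2)=1+O(s^2).
\]
On $\Gamma$, we have $\rho_t=\omega v$, $\rho_{tt}=\omega v_t+2v\omega_t+2\beta v^2$ and $\Delta\rho=\omega h+2\beta$. Using $2\beta(1-v^2)=v\omega_t$ and $\omega_t=\omega^3vv_t$, we obtain
\[
\rho_{tt}+\alpha\rho_t-\Delta\rho=\omega v_t+v\omega_t-\omega(h-\alpha v)=\omega^3v_t-\omega(h-\alpha v).\qedhere
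\]
\end{proof}

Next, we truncate $\rho$ and choose a velocity field which transports its level sets. For a function $r$ and a spatial vector field $B$ on $[0,T]\times\overline\Omega$, we abbreviate
\begin{equation}\label{eq abbreviations}
X=(1,B),\qquad m=1-\langle Dr,Dr\rangle=1+r_t^2-|\nabla r|^2,\qquad R=r_{tt}+\alpha r_t-\Delta r.
\end{equation}

\begin{lemma}\label{lemma fields}
If $E(t)$ is a smooth solution of \eqref{eq law}, there are smooth $r$ and $B$ such that $Dr$ and $B$ vanish near $\partial\Omega$, $Dr=\omega\,(v,\nabla s)$ on $\Gamma$, $c\leq r/s\leq C$ off $\Gamma$, and
\[
Xr=0,\qquad\max|B|<1,\qquad cs^2\leq m\leq Cs^2,\qquad|Xm|\leq Cs^2,\qquad|R|\leq C|s|.
\]
\end{lemma}

\begin{proof}
Decrease $s_0$ so that $\rho/s=\omega+\beta s\geq1/2$ and $|\nabla\rho|>|\rho_t|$ in $N$. By Lemma \ref{lemma rho} and Taylor's theorem, $|\nabla\rho|^2-\rho_t^2=1+k\rho^2$ with a smooth function $k$ on $N$. Fix $0<\delta<s_0/4$ such that $\delta^{-2}\geq1+\max|k|$. Let $f$ be the smooth odd function with
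\[
f'(y)=\exp\Big(-\frac{y^2}{\delta^2-y^2}\Big)\quad\text{for }|y|<\delta,\qquad f'(y)=0\quad\text{for }|y|\geq\delta.
\]
Since $e^{-z}\leq1/(1+z)$ for $z\geq 0$, we have $1-Cy^2\leq f'(y)^2\leq1-y^2/\delta^2$ for $|y|<\delta$. Take $\zeta\in C_c^\infty((-2\delta,2\delta);[0,1])$ with $\zeta=1$ on $[-\delta,\delta]$, and set
\[
r=f(\rho),\qquad B=-\zeta(\rho)\,\frac{\rho_t\,\nabla\rho}{|\nabla\rho|^2}\qquad\text{in }N.
\]
Outside of $N$, we extend these smoothly by $r=f(\delta)\chi$ and $B=0$. The claims about $Dr$, $r/s$ and $|B|$ are immediate, and $Xr=f'(\rho)(1-\zeta(\rho))\rho_t=0$.

Outside of the set $\{|\rho|<\delta\}\subset N$, we have $m=1$, $Xm=R=0$ and $c\leq|s|\leq C$. Inside of it, $X\rho=0$ and therefore
\[
m=1-f'(\rho)^2(1+k\rho^2),\qquad Xm=-f'(\rho)^2\rho^2\,Xk.
\]
This gives $m+|Xm|\leq C\rho^2$ and $m\geq(\delta^{-2}-\max|k|)\rho^2\geq\rho^2$. Finally, $f'(0)=1$ and $f''(0)=0$, so $R=0$ on $\Gamma$ by Lemma \ref{lemma rho} and \eqref{eq law}. Since $\nabla R$ is bounded, $|R|\leq C|s|$.
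\end{proof}

\subsection{An energy identity for the defect}

The following computation is the core of the proof. It is exact and does not involve the interface.

\begin{lemma}\label{lemma identity}
Let $u$ be a solution of \eqref{eq pde}, and let $r$ and $B$ be smooth with $Xr=0$. With the notation \eqref{eq abbreviations}, set
\[
q=\eps Du-\sigma(u)Dr,\qquad J=\Big(\frac12\langle q,q\rangle+m\,W(u)\Big)X-(X\cdot q)\,q^\sharp.
\]
Then $J$ is Lipschitz, its time component is $J_0=\frac12|q|^2+q_0\,B\cdot q'+m\,W(u)$, and almost everywhere
\begin{equation}\label{eq identity}
\Div J=\frac12\langle q,q\rangle\Div X-\sum_{i,j=0}^dq_i^\sharp q_j\,\partial_iX_j+W(u)\Div(mX)-(X\cdot q)\big(\alpha q_0+\sigma(u)R\big).
\end{equation}
\end{lemma}

\begin{proof}
We omit the argument $u$ of $W$ and $\sigma$. The function $\sigma(u)$ is Lipschitz, and its gradient is $\sigma'Du$ almost everywhere. This includes the set $\{u=\pm1\}$, since the gradient of a Lipschitz function vanishes almost everywhere on each level set.

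By the product rule, $\Div J$ is the sum of the first three terms in \eqref{eq identity} and
\[
A=m\,W'\,Xu+\sum_{i,j}q_i^\sharp X_j\,(\partial_jq_i-\partial_iq_j)-(X\cdot q)\Div q^\sharp.
\]
We have $\partial_jq_i-\partial_iq_j=\sigma'\,(\partial_iu\,\partial_jr-\partial_ju\,\partial_ir)$. Since $Xr=0$, the sum in $A$ equals $-\sigma'\langle q,Dr\rangle\,Xu$, and $X\cdot q=\eps\,Xu$. Thus
\[
A=(X\cdot q)\left(\frac{m\,W'-\sigma'\langle q,Dr\rangle}\eps-\Div q^\sharp\right).
\]
On the other hand, \eqref{eq pde}, the relation $\eps\langle Du,Dr\rangle=\langle q,Dr\rangle+\sigma\,(1-m)$ and $\sigma\sigma'=W'$ yield
\begin{align*}
\Div q^\sharp&=\eps(\Delta u-u_{tt})-\sigma'\langle Du,Dr\rangle-\sigma\,(\Delta r-r_{tt})\\
&=\eps\alpha u_t+\frac{W'-\sigma'\langle q,Dr\rangle-(1-m)\,W'}\eps+\sigma\,(R-\alpha r_t)\\
&=\alpha q_0+\sigma R+\frac{m\,W'-\sigma'\langle q,Dr\rangle}\eps.
\end{align*}
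The singular terms cancel, and $A=-(X\cdot q)(\alpha q_0+\sigma R)$.
\end{proof}

If $Dr$ and $B$ vanish near $\partial\Omega$, the flux of $J$ through the boundary is $-\eps^2u_t\,\partial_\nu u=0$. Consequently
\begin{equation}\label{eq integrated}
\frac{d}{dt}\int_\Omega J_0\dx=\int_\Omega\Div J\dx\qquad\text{for almost every }t.
\end{equation}
The trivial choice $r=0$, $B=0$ gives $H_\eps'=-\alpha\eps\|u_t\|_{L^2}^2\leq0$, which is the energy decrease of \cite[Theorem 3.1]{ADGOW}. The choice of Lemma \ref{lemma fields} gives the singular limit.

\begin{proof}[Proof of Theorem \ref{theorem main}]
Take $r$ and $B$ from Lemma \ref{lemma fields}, and let $n=Dr$.

{\bf First claim.} Set $e=|q|^2+s^2\,W(u)$. The bounds of Lemma \ref{lemma fields}, Lemma \ref{lemma identity} and Young's inequality show that
\[
c\,e\leq J_0\leq Ce,\qquad\Div J\leq Ce.
\]
The function
\[
G=|r|\,\big|\Phi(u)-\Phi(\chi)\big|=\big|r\,\Phi(u)-c_0\max\{r,0\}\big|
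\]
is Lipschitz. Since $Xr=0$, it satisfies $|XG|\leq|r|\,\sigma(u)\,|X\cdot q|/\eps\leq Ce/\eps$ almost everywhere. By \eqref{eq integrated} and an integration by parts,
\[
\frac d{dt}\int_\Omega\frac{J_0}\eps+G\dx=\int_\Omega\frac{\Div J}\eps+XG+G\dv B\dx\leq C\int_\Omega\frac{J_0}\eps+G\dx.
\]
The last integral lies between $c\,\E_\eps$ and $C\E_\eps$, so the claim follows from Gr\"onwall's inequality.

{\bf Second claim.} The total energy is non-increasing, so $\int_\Omega W(u)\dx\leq M\eps$. The set $\{|s(t,\cdot)|<\eta\}$ has measure at most $C\eta$. By the upper bound in \eqref{eq Phi} and the first claim,
\[
\int_\Omega|\Phi(u)-\Phi(\chi)|\dx\leq C\int_{\{|s|<\eta\}}1+W(u)\dx+\frac{\E_\eps(t)}\eta\leq C\eta.
\]
The $L^2$-estimate follows from the lower bound in \eqref{eq Phi}.

{\bf Third claim.} Let $\mu=\sigma(u)^2/\eps$, and write $\approx$ for equality up to an error of size $C\eta$ in $L^1(\Omega)$. We know that $\int_\Omega\mu\dx\leq2M$ and $\int_\Omega s^2\mu+|q|^2/\eps\dx\leq C\eta^2\leq C\eta$. Inserting $\eps\nabla u=\sigma(u)\nabla r+q'$ and using the Cauchy-Schwarz inequality, we find that
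\[
\frac\eps2\,|\nabla u|^2+\frac{W(u)}\eps\approx\frac{1+|\nabla r|^2}2\,\mu,\qquad\nabla\Phi(u)\approx\mu\,\nabla r.
\]
The field $\xi=\nabla r/(1+r_t^2)$ vanishes near $\partial\Omega$ and satisfies $|1-\xi\cdot\nabla r|\leq m\leq Cs^2$. Hence $\mu\approx\xi\cdot\nabla\Phi(u)$. Set $\tilde g=\frac12(1+|\nabla r|^2)\,g$. Up to an error of size $C\eta\|g\|_{C^1}$, the first integral in the claim is therefore $-\int_\Omega\Phi(u)\dv(\tilde g\xi)\dx$. By the second claim, we may replace $\Phi(u)$ by $\Phi(\chi)=c_01_{E(t)}$ at the same cost, which leaves
\[
-c_0\int_{E(t)}\dv(\tilde g\,\xi)\dx=c_0\int_{\Gamma(t)}\tilde g\;\xi\cdot\nabla s\d A.
\]
On $\Gamma$, we have $\nabla r=\omega\nabla s$ and $1+r_t^2=\omega^2$, so $\tilde g\,\xi\cdot\nabla s=\frac12(\omega+\omega^{-1})\,g$.
\end{proof}

\subsection{Well-prepared initial data}

In optimization, the evolution usually starts at rest. If $v(0,\cdot)=0$, then $\omega_t=\omega^3vv_t$ and the time derivative of $\beta=\frac12\omega^5v^2v_t$ vanish at $t=0$. Hence $\rho_t(0,\cdot)=0$, and the fields of Lemma \ref{lemma fields} satisfy
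\begin{equation}\label{eq rest}
r_t(0,\cdot)=0,\qquad B(0,\cdot)=0.
\end{equation}

\begin{lemma}\label{lemma data}
Let $E(t)$ be a smooth solution of \eqref{eq law}. The following families of data are well-prepared.
\begin{enumerate}
\item \emph{Optimal profiles:} $u=\phi(\theta/\eps)$ and $u_t=\phi'(\theta/\eps)\,\theta_t/\eps$ at $t=0$, where $\theta$ is any fixed smooth function on $[0,T]\times\overline\Omega$ with $c\leq\theta/s\leq C$ off $\Gamma$ and $\theta=\omega s+O(s^2)$ near $\Gamma$. In this case, $\E_\eps(0)\leq C\eps^2$.
\item \emph{Recovery sequences at rest:} $v(0,\cdot)=0$, $u_t(0)=0$, $u(0)\to\chi(0)$ in $L^1(\Omega)$ and $\Per_\eps(u(0))\to c_0|\Gamma(0)|$ as $\eps\to0$, where $|\Gamma(0)|$ is the area of $\Gamma(0)$.
\end{enumerate}
\end{lemma}

\begin{proof}
{\bf First claim.} For $n=D\theta$, the first term in $\E_\eps(0)$ vanishes. By \eqref{eq decay}, the remaining integrand is at most $C(s^2/\eps+|s|)\,e^{-c|s|/\eps}$, and the integrand of $H_\eps(0)$ is at most $C\eps^{-1}e^{-c|s|/\eps}$. Integrating over the level sets of $s$ gives $\E_\eps(0)\leq C\eps^2$ and $H_\eps(0)\leq C$.

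{\bf Second claim.} We work at $t=0$, where $H_\eps=\Per_\eps(u)$ is bounded. We have $|\Phi(u)-\Phi(\chi)|\leq C|u-\chi|$ where $|u|\leq2$ and $|\Phi(u)-\Phi(\chi)|\leq C\,W(u)$ elsewhere. Thus $\Phi(u)\to\Phi(\chi)$ in $L^1(\Omega)$, and in particular $\int_\Omega G\dx\to0$. By \eqref{eq rest}, $q_0=0$ and $m=1-|\nabla r|^2$. Expanding the square in $J_0$ and integrating by parts, we obtain
\[
\int_\Omega\frac{J_0}\eps\dx=\Per_\eps(u)+\int_\Omega\Phi(u)\,\Delta r\dx\ \longrightarrow\ c_0|\Gamma(0)|+c_0\int_{E(0)}\Delta r\dx=0,
\]
since $\nabla r$ is the inner unit normal on $\Gamma(0)$.
\end{proof}

\begin{remark}\label{remark nesterov}
Theorem \ref{theorem main} also holds for Nesterov's friction $\alpha(t)=3/t$ with $v(0,\cdot)=0$. By \eqref{eq rest}, $\alpha r_t$ and $\alpha B$ are smooth up to $t=0$. Hence $\nabla R$ is still bounded. The only other term in \eqref{eq identity} which contains $\alpha$ is $-\alpha q_0^2-\alpha q_0\,B\cdot q'\leq C|q|^2$, and the proof needs just an upper bound for $\Div J$.
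\end{remark}

\subsection{A brief comparison with earlier arguments}

\subsubsection{The formal expansion}

Lemma \ref{lemma rho} alone recovers the formal derivation of \eqref{eq law}. For any smooth motion with $|v|<1$, the function $U=\phi(\rho/\eps)$ satisfies
\begin{align*}
U_{tt}+\alpha U_t-\Delta U+\frac{W'(U)}{\eps^2}&=\frac{\phi''}{\eps^2}\big(1+\rho_t^2-|\nabla\rho|^2\big)+\frac{\phi'}\eps\big(\rho_{tt}+\alpha\rho_t-\Delta\rho\big)\\
&=\frac{\phi'}\eps\,\omega^3\big(v_t-(1-v^2)(h-\alpha v)\big)+O(1)
\end{align*}
near $\Gamma$, by \eqref{eq decay}. The residual is bounded as $\eps\to0$ if and only if \eqref{eq law} holds, which is the conclusion reached in \cite[Section 3.2]{ADGOW}. With $z=\omega s/\eps$, Taylor's theorem gives
\[
U=\phi(z)+\eps\,v\omega_t\,\frac{z^2}2\,\phi'(z)+O(\eps^2).
\]
This is the revised ansatz of \cite{ADGOW}, up to the normalization of the corrector. The corrector thus accounts for the quadratic term in $\rho$; see Appendix \ref{appendix corrector}.

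\subsubsection{The undamped equation}

The proofs in \cite{Jer11, GJ15} rewrite the equation in normal coordinates around $\Gamma$. These exist only near the interface, so the estimates there are combined with separate estimates away from it and then iterated. In \cite{Jer11}, a further energy estimate transfers the data from $\{t=0\}$ to a time slice of the new coordinates. Moreover, the weighted energy is coercive only while a transition is present, which is ensured by a defect confinement functional and lower energy bounds.

None of these steps occurs above. The density $J_0$ is defined on the original time slices, on all of $\Omega$, and it is pointwise coercive for every function $u$. For optimal profiles, we obtain the same orders as \cite[Theorem 1]{Jer11}: $\sqrt\eps$ for the $L^2$-error and $\eps^2$ for the energy weighted by $s^2$.

\section{Conclusion}\label{section conclusion}

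The motion law and the velocity-adjusted area predicted in \cite{ADGOW} follow from the same identity as the decrease of the total energy, applied in a moving frame. Theorem \ref{theorem main} compares a given classical solution of \eqref{eq pde} with a given smooth solution of \eqref{eq law}. Like the formal derivation, it says nothing about interfaces which touch $\partial\Omega$ or have passed through a singularity, such as the reappearing circles observed in \cite{ADGOW}. It also does not provide a pointwise expansion of the true solution, as is available for $\alpha=0$ in \cite{dPJM20}.

\appendix

\section{The Corrector in Closed Form}\label{appendix corrector}

The next statement contains \cite[Lemma A.2]{ADGOW}. It is not needed for Theorem \ref{theorem main}. The proof is the classical reduction of order for linear ODEs.

\begin{lemma}
Let $W\in C^\infty(\R)$ be even and non-negative, vanish exactly at $\pm1$ and satisfy $W''(\pm1)>0$. There is exactly one $\psi\in H^1(\R)$ such that
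\[
\psi''-W''(\phi)\,\psi=\phi'+2x\,\phi''\qquad\text{and}\qquad\int_\R\phi''\psi'\dx=0.
\]
It is smooth, even and given by
\[
\psi(x)=\Big(\frac{x^2}2+a\Big)\phi'(x),\qquad a=\frac{\int_\R(\phi')^2-x^2(\phi'')^2\dx}{2\int_\R(\phi'')^2\dx}.
\]
\end{lemma}

\begin{proof}
Since $\phi'''=W''(\phi)\phi'$, every smooth function $g$ satisfies
\[
(g\phi')''-W''(\phi)\,g\phi'=g''\phi'+2g'\phi''.
\]
Hence $\psi=(x^2/2+a)\phi'$ solves the equation for every $a\in\R$. It lies in $H^1(\R)$ by \eqref{eq decay}, which only involves the values of $W$ on $[-1,1]$. It is smooth and even, because $\phi$ is smooth and, by uniqueness for $\phi'=\sigma(\phi)$, odd. As $\int_\R x\phi'\phi''\dx=-\frac12\int_\R(\phi')^2\dx$, the constraint holds exactly for the stated value of $a$.

If $y$ is the difference of two solutions in $H^1(\R)$, then $y''=W''(\phi)y$. The Wronskian $y'\phi'-y\phi''$ is constant and integrable over $\R$, hence zero. Since $\phi'>0$, the function $y$ is a multiple of $\phi'$. All solutions in $H^1(\R)$ therefore belong to the family above.
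\end{proof}

\begin{thebibliography}{ADG+25}

\bibitem[ADG+25]{ADGOW}
O.~Akande, P.~Dondl, K.~Gupta, A.~Onwunta, and S.~Wojtowytsch.
Momentum-based minimization of the Ginzburg-Landau functional on Euclidean spaces and graphs.
arXiv:2501.00389.

\bibitem[BNO10]{BNO10}
G.~Bellettini, M.~Novaga, and G.~Orlandi.
Time-like minimal submanifolds as singular limits of nonlinear wave equations.
\emph{Physica D} 239, 2010. arXiv:0811.3741.

\bibitem[Bog76]{Bog76}
E.~B. Bogomolny.
The stability of classical solutions.
\emph{Sov. J. Nucl. Phys.} 24, 1976.

\bibitem[dPJM20]{dPJM20}
M.~del Pino, R.~L. Jerrard, and M.~Musso.
Interface dynamics in semilinear wave equations.
\emph{Comm. Math. Phys.} 373, 2020. arXiv:1808.02471.

\bibitem[EJ18]{EJ18}
M.~El Smaily and R.~L. Jerrard.
A refined description of evolving interfaces in certain nonlinear wave equations.
\emph{NoDEA} 25, 2018. arXiv:1708.06804.

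\bibitem[FLM20]{FLM20}
R.~Folino, C.~Lattanzio, and C.~Mascia.
Motion of interfaces for a damped hyperbolic Allen-Cahn equation.
\emph{Commun. Pure Appl. Anal.} 19, 2020. arXiv:1802.05038.

\bibitem[FLS20]{FLS20}
J.~Fischer, T.~Laux, and T.~M. Simon.
Convergence rates of the Allen-Cahn equation to mean curvature flow: A short proof based on relative entropies.
\emph{SIAM J. Math. Anal.} 52, 2020. arXiv:2002.11994.

\bibitem[GJ15]{GJ15}
B.~Galv\~ao-Sousa and R.~L. Jerrard.
Accelerating fronts in semilinear wave equations.
\emph{Rend. Circ. Mat. Palermo} 64, 2015. arXiv:1301.5609.

\bibitem[Jer11]{Jer11}
R.~L. Jerrard.
Defects in semilinear wave equations and timelike minimal surfaces in Minkowski space.
\emph{Anal. PDE} 4, 2011. arXiv:0909.3548.

\bibitem[MM77]{MM77}
L.~Modica and S.~Mortola.
Un esempio di $\Gamma$-convergenza.
\emph{Boll. Un. Mat. Ital. B (5)} 14, 1977.

\bibitem[Neu90]{Neu90}
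J.~C. Neu.
Kinks and the minimal surface equation in Minkowski space.
\emph{Physica D} 43, 1990.

\bibitem[RN00]{RN00}
H.~G. Rotstein and A.~A. Nepomnyashchy.
Dynamics of kinks in two-dimensional hyperbolic models.
\emph{Physica D} 136, 2000.

\end{thebibliography}

\end{document}
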